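\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\bsG}{\mathbf{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\supp}{\mathrm{supp}\,}
\newcommand{\diag}{\mathrm{diag}}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}

\title{\LARGE \bf Nash or Stackelberg? Large Population Limits of Games with\\ Multiple Major Players and Hidden Constant Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

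\begin{document}
\maketitle

\begin{abstract}
We study a simultaneous-move game with several major players, each facing a population of $N$ minor players. A major player chooses a constant action and trembles with probability $p_N\to0$. The minor players use closed-loop controls and can only infer the action from a drift that they do not control. Assuming that the master equation has a regular classical solution, we show that the large population limit is governed by the exponent $r=\lim N^{-1}\log(1/p_N)$. If $r=0$, every limit of Nash equilibria is a (possibly mixed) multi-leader \emph{Stackelberg} mean field equilibrium. If $r$ exceeds an explicit constant, the usual pure major-minor Nash equilibria persist, up to a vanishing error for the major players. For finite action sets without three-term arithmetic progressions, we determine all limits of such approximate equilibria for every $r\in[0,\infty]$, through a Hopf--Lax formula for the beliefs. The main tool is a convergence theorem which is uniform over priors and remains valid on exponentially unlikely events. The same limits are obtained in open loop, for every horizon and network, in the carbon tax model of Dayan{\i}kl{\i} and Lauri\`ere with compact sets of positive taxes and noisy public tax records. In that model, emissions in the two regimes can differ by an arbitrarily large factor.
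\end{abstract}

\section{Introduction}
\label{sec:intro}

Mean field games (MFGs) describe Nash equilibria in large populations~\cite{LL,HMC}. When a few players keep a macroscopic influence, two models are in use. In major-minor MFGs, all the players move simultaneously~\cite{NC,CZ}. In Stackelberg MFGs, a leader commits first and anticipates the reaction of the population~\cite{BCY,EMP,CDL}. The choice between them is left to the modeler, and convergence theorems start from a finite game that already has the chosen order of moves~\cite{CCP,Djete}.

This choice matters for regulation. Dayan{\i}kl{\i} and Lauri\`ere~\cite{DL} consider regulators who set carbon taxes for populations of producers linked by a network. They start from a finite-player game, propose a Nash equilibrium between regulators and populations as its limit, and leave the Stackelberg version for future work. (A two-leader Stackelberg model on graphons is formulated in~\cite{LD}.) One feature of their general model puts the distinction in question. The action of a major player is \emph{constant} and enters the drift of $N$ diffusions with independent noises. It can therefore be estimated in a time of order $1/N$, after which it is as good as a commitment. On the other hand, minor players who are certain of the action have no reason to estimate it.

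In this work, we determine which of these effects prevails. The finite game has simultaneous moves, and each major player deviates by mistake with a small probability $p_N$. We assume that her action drives a coordinate of the state which the minor players observe but do not control, and that the master equation has a classical solution depending regularly on the actions. The minor players optimize exactly. The major players may make a vanishing error, which we use for the converse statements.

We make three contributions. First, we prove that the closed-loop equilibrium of the minor players converges to the master feedback evaluated at their current estimate of the actions, uniformly over the prior and over the true actions (Theorem~\ref{thm:ce}). Second, we identify the limits of the whole game. If $\log(1/p_N)=o(N)$, for instance if $p_N=e^{-\sqrt N}$, they are exactly the multi-leader Stackelberg equilibria (Theorem~\ref{thm:select}). A Nash equilibrium which is not Stackelberg can thus survive only if mistakes are exponentially unlikely. For finite menus without three-term arithmetic progressions, the limits at every exponential scale, including the unperturbed game, are the sublevel sets of one function (Theorem~\ref{thm:class}). Last, we obtain the same limits for the carbon model of~\cite{DL}, in open loop and with public tax records, for any horizon and any directed network.

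Closed-loop convergence is known under the equilibrium law~\cite{CDLL,DLR,Lacker}, and we borrow the comparison with the master equation from~\cite{CDLL,DLR}. That is not enough here. A deviation of a major player can lead to histories of probability $e^{-cN}$, about which an estimate in expectation says nothing. Bayesian learning in MFGs is studied in~\cite{SZ} for an exogenous parameter and in~\cite{BCR} for an informed leader who commits.

The underlying question goes back to Bagwell~\cite{Bagwell}, who observed that pure equilibria of a leader-follower game collapse to Nash equilibria when the leader is observed with noise. In generic finite games, \emph{some} mixed equilibrium remains close to a Stackelberg outcome~\cite{vDH,GKR}. The idea that randomness in the leader's behavior restores commitment appears in~\cite{Maggi,MV} and, for patient players, in the reputation literature~\cite{FL}. To our knowledge, the selection of Stackelberg equilibria by the population size in a differential game, the exponential threshold, and the classification of the limits are new.

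Section~\ref{sec:model} presents the model, Section~\ref{sec:results} states the limit theorems, Section~\ref{sec:carbon} treats carbon taxes, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendix.

\section{Model}
\label{sec:model}

\subsection{Model With Finitely Many Players}

Fix a horizon $T>0$ and $M\ge1$ populations of $N$ minor players each. Major player $i$ chooses $\gamma^i$ in a compact \emph{menu} $\Gamma^i\subset\RR$. We write $\Gamma=\prod_i\Gamma^i$, and $D>0$ is the largest diameter of a menu. Minor players are indexed by $k$ or $l$, and $i(k)$ is the population of player $k$. Her state in $\RR^d$ satisfies
\begin{equation}\label{eq:state}
dX^k_t=(\alpha^k_t+\gamma^{i(k)}e)\,dt+dW^k_t ,\quad X^k_0\sim\mu_0^{i(k)} .
\end{equation}
Here $e$ is a unit vector, $\alpha^k_t$ belongs to a compact convex set $A\subset e^\perp$, and the initial states and Brownian motions are independent. Let $m^N_t$ and $\nu^N_t$ be the vectors of the $M$ empirical laws of states and of state-control pairs. Minor player $k$ in population $i$ and major player $i$ respectively minimize the expectations of
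\begin{gather*}
\int_0^Tf^i(X^k_t,\alpha^k_t,m^N_t,\gamma)\,dt+g^i(X^k_T,m^N_T,\gamma),\\
\int_0^Tf^{0,i}(\nu^N_t,\gamma)\,dt+g^{0,i}(m^N_T,\gamma).
\end{gather*}
This is a version of the general model of~\cite{DL} with vector states. The coordinate $e\cdot X^k$ may enter the costs or may be a mere record of the policy.

A strategy $\alpha^k$ is a progressively measurable function of the paths of all the states. \emph{It does not depend on $\gamma$.} We denote by $\PP^{\alpha,\gamma}$ the law of the weak solution of~\eqref{eq:state}. A \emph{prior} is a product probability measure $\pi=\otimes_i\pi^i$ on $\Gamma$. A profile $\alpha$ is a \emph{minor equilibrium for $\pi$} if no minor player can lower her expected cost by deviating when $\gamma$ is drawn from $\pi$. We will see that it is unique. When the minor players use it and the true action profile is $\gamma$, we write $\EE^{\pi,\gamma}$ for the expectation and $J^i_N(\gamma;\pi)$ for the expected cost of major player $i$.

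Fix probability measures $\lambda^i$ with support $\Gamma^i$. With probability $p_N$, independently of the others, major player $i$ trembles and her action is drawn from $\lambda^i$. Throughout, $p_N\to0$ and the limit
\[
r=\lim_{N\to\infty}\frac1N\log\frac1{p_N}\in[0,\infty]
\]
exists. The unperturbed game $p_N=0$ is included, with $r=\infty$.

\begin{definition}\label{def:eq}
Let $q=\otimes_iq^i$ be a profile of mixed actions and let $\pi^i=(1-p_N)q^i+p_N\lambda^i$. We call $q$ an \emph{$\varepsilon$-equilibrium} if, for each $i$, every point of $\supp q^i$ minimizes within $\varepsilon$ the function
\begin{equation}\label{eq:devcost}
u\in\Gamma^i\mapsto\int J^i_N\big((u,\gamma^{-i});\pi\big)\,\pi^{-i}(d\gamma^{-i}).
\end{equation}
We denote by $\cL$ the set of weak subsequential limits of $\varepsilon_N$-equilibria, over all sequences $\varepsilon_N\to0$.
\end{definition}

The prior in~\eqref{eq:devcost} does not change with $u$, because the minor players keep their strategies when a major player deviates. For $\varepsilon=0$, this is an ordinary Nash equilibrium of the simultaneous-move game.

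Let $S^i_t$ be the average of $e\cdot(X^k_t-X^k_0)$ over population $i$. The posterior law of $\gamma$ at time $t$ is $\pi_t=\otimes_i\pi^i_t$, where
\begin{equation}\label{eq:bayes}
\pi^i_t(dv)\propto\exp\big(N(vS^i_t-v^2t/2)\big)\,\pi^i(dv).
\end{equation}
We write $\beta^N_t\in\Gamma$ for the vector of the smallest medians of the $\pi^i_t$.

\subsection{Mean Field Game Model}

If the actions are known to be $\theta\in\Gamma$, the value functions $U^i(t,x,m;\theta)$ of the minor players solve the master equation
\begin{align}
&\partial_tU^i+\tfrac12\Delta_xU^i+(a^i+\theta^ie)\cdot\partial_xU^i+f^i(x,a^i,m,\theta)\nonumber\\
&+\sum_{j}\int\Big[\big(a^j(t,y,m;\theta)+\theta^je\big)\cdot\partial_{m^j}U^i(y)\nonumber\\
&\hspace{2.1cm}+\tfrac12\,\mathrm{div}_y\partial_{m^j}U^i(y)\Big]m^j(dy)=0,\label{eq:master}
\end{align}
with $U^i(T,\cdot)=g^i$. Here $\partial_m$ is the Lions derivative and
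\[
a^i(t,x,m;\theta)=\argmin_{a\in A}\big\{f^i(x,a,m,\theta)+a\cdot\partial_xU^i\big\}.
\]

\begin{assumption}\label{ass}
(i) The laws $\mu_0^i$ have finite second moments. The functions $f^i,g^i,f^{0,i},g^{0,i},\partial_af^i,\partial^2_af^i$ are bounded and Lipschitz, with the distance $W_1$ on measures, and $f^i$ is uniformly strongly convex in $a$.

(ii) For each $\theta\in\Gamma$, equation~\eqref{eq:master} has a solution such that $\partial_tU$, $\partial_xU$, $\partial^2_xU$, $\partial_mU$, $\partial_y\partial_mU$, $\partial_x\partial_mU$ and $\partial_m^2U$ are continuous and bounded, uniformly in $\theta$. The functions $U$, $\partial_xU$, $\partial_mU$ are uniformly Lipschitz in $\theta$, and $a^i$ takes values in the interior of $A$ in $e^\perp$.
\end{assumption}

Classical solvability is the usual starting point of the master equation approach to convergence~\cite{CDLL,DLR}, and we assume it here. The Lipschitz condition in $\theta$ is automatic for finite menus. Under Assumption~\ref{ass}, $a^i$ is Lipschitz in $(x,m,\theta)$.

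We need to describe populations that may be wrong about the actions. For $\gamma\in\Gamma$ and a measurable \emph{belief path} $\beta:[0,T]\to\Gamma$, consider the McKean--Vlasov system
\begin{equation}\label{eq:flow}
dX^i_t=\big(a^i(t,X^i_t,m_t;\beta_t)+\gamma^ie\big)dt+dW^i_t,
\end{equation}
where $X^i_0\sim\mu^i_0$ and $m^i_t$ is the law of $X^i_t$. At each time, the players behave as if $\beta_t$ were the truth. Let $\Phi^i(\gamma,\beta)$ be the cost of major player $i$ along this flow, and identify points of $\Gamma$ with constant paths. By Gr\"onwall's inequality,
\begin{equation}\label{eq:lip}
|\Phi^i(\gamma,\beta)-\Phi^i(\gamma',\beta')|\le C\big(|\gamma-\gamma'|+\|\beta-\beta'\|_{L^1}\big).
\end{equation}
Here and below, $C$ depends only on the data, not on $N$, $\pi$ or $\gamma$.

\begin{definition}
A point $\gamma^*\in\Gamma$ is a \emph{mean field Nash equilibrium} if each $\gamma^{*i}$ minimizes $u\mapsto\Phi^i((u,\gamma^{*-i}),\gamma^*)$.

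A profile $q$ is an \emph{$\varepsilon$-Stackelberg equilibrium} if, for each $i$, every point of $\supp q^i$ minimizes $\gamma^i\mapsto\int\Phi^i(\gamma,\gamma)\,q^{-i}(d\gamma^{-i})$ within $\varepsilon$. We omit $\varepsilon$ when it is $0$.
\end{definition}

When the costs do not involve the coordinate along $e$, the first notion is the multi-population major minor mean field Nash equilibrium (M4FNE) of~\cite{DL}. In the second, the major players compete with each other while anticipating the response of all the populations.

\section{Limits of the Equilibria}
\label{sec:results}

Assumption~\ref{ass} is in force throughout this section. We first check that the finite game is well posed.

\begin{proposition}\label{prop:wp}
For every prior $\pi$ there is a minor equilibrium, unique up to null sets, and $J_N^i$ is jointly continuous in $(\gamma,\pi)$. A $0$-equilibrium exists.
\end{proposition}

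The next result is the main analytic step. The true profile $\gamma$ need not belong to the support of $\pi$, and the estimate $\beta^N$ need not be close to $\gamma$.

\begin{theorem}\label{thm:ce}
As $N\to\infty$, uniformly over all priors $\pi$ and all $\gamma\in\Gamma$, the minor equilibrium $\alpha$ for $\pi$ satisfies
\begin{equation}\label{eq:ce1}
\EE^{\pi,\gamma}\!\int_0^T\!\frac1N\sum_k\big|\alpha^k_t-a^{i(k)}(t,X^k_t,m^N_t;\beta^N_t)\big|\,dt\to0,
\end{equation}
and for each $i$,
\begin{equation}\label{eq:ce2}
J^i_N(\gamma;\pi)-\EE^{\pi,\gamma}\big[\Phi^i(\gamma,\beta^N)\big]\to0 .
\end{equation}
\end{theorem}

The proof compares the equilibrium with the posterior average of the master field. Under the law that the minor players believe, the squared error is bounded by the fourth central moment of the posterior. We transfer this bound to the true law on time intervals of length $1/N$, which costs a factor $N$. It remains to show that the posterior has width $o(N^{-1/4})$ at most times, for \emph{every} prior.

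We can now say which model is selected. Let
\[
\bar r=TD^2/2 .
\]

\begin{theorem}\label{thm:select}
(i) If $r<\infty$, every $q\in\cL$ is a $C\sqrt r$-Stackelberg equilibrium. If $r=0$, then $\cL$ is exactly the set of Stackelberg equilibria.

(ii) Let $r>0$ and $\gamma^*\in\Gamma$. For $u\in\Gamma^i$, let $\beta^{i,u}$ be the path which equals $\gamma^*$ before time $2r/|u-\gamma^{*i}|^2$ and $(u,\gamma^{*-i})$ afterwards. The pure profile $\gamma^*$ is an $\varepsilon_N$-equilibrium for some $\varepsilon_N\to0$ if and only if
\[
\Phi^i\big((u,\gamma^{*-i}),\beta^{i,u}\big)\ge\Phi^i(\gamma^*,\gamma^*)\quad\text{for all } i,u.
\]
For $r\ge\bar r$, this means that $\gamma^*$ is a mean field Nash equilibrium.
\end{theorem}

Part (ii) does not describe all the limits. A major player can also put exponentially small weights on other actions, and these weights determine what the minor players believe after a deviation.

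For the rest of this section the menus are finite. We call them \emph{generic} if none contains three distinct points in arithmetic progression. For a generic menu, let $I:\Gamma^i\to[0,\infty]$ vanish at some point, and let $u\in\Gamma^i$. The minimizer in the Hopf--Lax formula
\begin{equation}\label{eq:hopf}
b^{I,u}_t=\argmin_{v\in\Gamma^i}\Big\{I(v)+\frac t2(v-u)^2\Big\}
\end{equation}
is unique for all but finitely many $t$, since the numbers $|v-u|$ are distinct. It is the limiting belief when the true action is $u$ and the prior weight of $v$ is about $e^{-NI(v)}$. Define
\[
\Psi^i(u;I,q)=\int\Phi^i\big((u,\gamma^{-i}),(b^{I,u},\gamma^{-i})\big)\,q^{-i}(d\gamma^{-i}).
\]

\begin{definition}\label{def:Er}
For $s\in[0,\infty]$, we write $q\in\cE(s)$ if for each $i$ there is $I^i:\Gamma^i\to[0,s]$, vanishing on $\supp q^i$, such that every point of $\supp q^i\cup\{I^i<s\}$ minimizes $\Psi^i(\cdot\,;I^i,q)$. We set
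\[
R(q)=\inf\{s\in[0,\infty):q\in\cE(s)\},\qquad\inf\emptyset=\infty .
\]
\end{definition}

In words, an action which is exponentially more likely than a tremble is played on purpose, so it must be optimal. The function $R$ depends only on the mean field costs $\Phi^i$.

\begin{theorem}\label{thm:class}
Let the menus be finite and generic. For every $r\in[0,\infty]$,
\[
\cL=\cE(r)=\{q:R(q)\le\min(r,\bar r)\}.
\]
The function $R$ is lower semicontinuous with values in $[0,\bar r]\cup\{\infty\}$. It vanishes exactly at the Stackelberg equilibria, and it is finite at every mean field Nash equilibrium.
\end{theorem}

Thus an outcome $q$ which is a limit of the unperturbed game survives trembles of size $e^{-rN}$ if and only if $r\ge R(q)$. The Stackelberg equilibria are the only outcomes that survive at every scale.

The departure from the Nash model also occurs with exact equilibria and without trembles. A pure Stackelberg equilibrium is \emph{strict} if each of the minimizers in its definition is unique.

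\begin{proposition}\label{prop:exact}
Let the menus be finite. For any $p_N\to0$, including $p_N=0$, every strict pure Stackelberg equilibrium is a limit of $0$-equilibria.
\end{proposition}

Given Theorem~\ref{thm:ce}, this follows by a fixed point argument in the spirit of~\cite{vDH,GKR}.

\section{Application to Carbon Tax Regulation}
\label{sec:carbon}

\subsection{Model}

We take the dynamics and costs of~\cite[Section III]{DL}, with empirical averages $\bar\alpha^j,\bar X^j$ in place of expectations. The connection matrix $\bsG$ is nonnegative and need not be symmetric. The constants $\eta^i,\kappa^i,\delta^i,\kappa_c,\kappa_g$ are positive. Producer $k$ in population $i$ has cumulative production $dX^k_t=\eta^i\alpha^k_tdt+\sigma^idW^k_t$, and she minimizes the expectation of
\begin{align*}
c^k={}&\int_0^T\Big(\gamma^i|\alpha^k_t|^2+\sum_j\bsG_{ij}|\bar\alpha^j_t|^2\Big)dt\\
&+\kappa^i\sum_j\bsG_{ij}|X^k_T-\bar X^j_T|^2-\delta^iX^k_T .
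\end{align*}
Regulator $i$ minimizes the expectation of
\begin{align*}
&\frac1N\sum_{k:\,i(k)=i}\Big(\kappa_cc^k-\gamma^i\int_0^T|\alpha^k_t|^2dt\Big)\\
&\qquad+\sum_j\bsG_{ij}(\gamma^i-\gamma^j)^2+\kappa_g(\gamma^i)^2 .
\end{align*}
We add one ingredient. Each producer generates a noisy public record $d\Theta^k_t=\gamma^{i(k)}dt+d\widetilde W^k_t$ of the tax that is enforced, with independent Brownian motions $\widetilde W^k$. The records enter no cost. Controls are real-valued and open loop: they are square integrable processes adapted to $(X_0,W,\Theta)$. Formula~\eqref{eq:bayes} holds with $S^i$ the average of the records, started at $0$, in population $i$.

\subsection{Theoretical Analysis}

Let $d^i=\sum_j\bsG_{ij}$, $L=\diag(d^i)-\bsG$, $K=\diag(\kappa^i)$ and $\sT(\theta)=\diag(\theta^i/(\eta^i)^2)$. For known taxes $\theta$ and population means $\bar x$, the mean field feedback is given by
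\begin{align}
\eta^ia^i(t,x,\bar x;\theta)={}&\Big[\big(\sT(\theta)+(T-t)KL\big)^{-1}\big(\tfrac\delta2-KL\bar x\big)\Big]_i\nonumber\\
&-\frac{\kappa^id^i(x-\bar x^i)}{\sT_{ii}(\theta)+(T-t)\kappa^id^i}.\label{eq:fb}
\end{align}
We define $\Phi^i(\gamma,\beta)$ as before, by letting the producers use this feedback with $\theta=\beta_t$. The mean field Nash equilibria are then the M4FNE of~\cite{DL}, with taxes restricted to the menus.

\begin{theorem}\label{thm:carbon}
Let $T$ and $\bsG$ be arbitrary, let the menus be compact subsets of $(0,\infty)$, and let the initial laws have finite second moments. Then Proposition~\ref{prop:wp} holds for all large $N$, and \eqref{eq:lip} and \eqref{eq:ce2} hold. Consequently Theorems~\ref{thm:select} and~\ref{thm:class} and Proposition~\ref{prop:exact} hold for this model, under their stated conditions on the menus.
\end{theorem}

For known taxes $\gamma$, the mean controls $\bar\alpha^i$ are constant in time. We measure emissions by $\mathrm{Em}(\gamma)=T\sum_i|\bar\alpha^i|^2$.

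\begin{corollary}\label{cor:em}
Let $M\ge2$, let the network be strongly connected, and let $\kappa_c\ge1$. Take $\Gamma^i=[\underline\gamma,\overline\gamma]$ for all $i$. There are $c,C>0$, independent of $\underline\gamma\in(0,\overline\gamma)$, with the following properties.

(i) The only M4FNE is $\gamma^*=(\underline\gamma,\dots,\underline\gamma)$. It belongs to $\cL$ if $r\ge\bar r$, and $\mathrm{Em}(\gamma^*)\ge c\,\underline\gamma^{-2}$.

(ii) If $r=0$, every $q\in\cL$ satisfies $\int\mathrm{Em}\,dq\le C$.
\end{corollary}

In the M4FNE, regulators who weight their producers' costs at least as much as revenue all choose the lowest tax, because they treat emissions as fixed. When that tax is small, any subexponential doubt about enforcement rules this outcome out. Since $\bar r$ is small when $T$ is small, the corollary also shows that no positive exponent $r$ guarantees Stackelberg limits in all models.

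\section{Conclusions and Future Work}
\label{sec:conclusion}

\subsection{Conclusions}

In the games studied here, the order of moves in the mean field limit is not inherited from the finite game. A large population turns a constant hidden action into a commitment, unless mistakes are exponentially unlikely. For generic finite menus, the function $R$ gives the exact exponent that each outcome requires.

\subsection{Future Work}

We leave three questions open. For interval menus and $r>0$, Theorem~\ref{thm:select} does not give all the limits, because ties in~\eqref{eq:hopf} can persist and are then broken by the noise. If the minor players also control the direction $e$, they can manipulate each other's beliefs, and our proof does not apply. Finally, if the major players can revise their actions, past observations no longer determine the future policy, and a different limit should be expected.

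\appendix

We write $\langle\pi_t,\cdot\rangle$ for integration in the variable $\theta\in\Gamma$, with the states held fixed. Let
\begin{gather*}
\hat\gamma_t=\langle\pi_t,\theta\rangle,\qquad v_t=\langle\pi_t,|\theta-\hat\gamma_t|^2\rangle,\\
\chi_t=\langle\pi_t,|\theta-\hat\gamma_t|^4\rangle .
\end{gather*}
The $\pi_t$-covariance of two Lipschitz functions of $\theta$ is $O(v_t)$. Also $\langle\pi_t,|\theta-\beta^N_t|\rangle\le C\sqrt{v_t}$, since a median minimizes the mean absolute deviation.

\subsection{Proof of Proposition~\ref{prop:wp}}

Let $\QQ$ be the law under which $X_0$ has the prescribed distribution and $X-X_0$ is an independent Brownian motion. Let $(\mathcal F_t)$ be the augmented filtration of $X$. Since $\alpha^k\perp e$, the density of $\PP^{\alpha,\gamma}$ with respect to $\QQ$ on $\mathcal F_t$ is the product of the stochastic exponential of $\sum_k\int\alpha^k\cdot dX^k$ and
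\[
\Lambda_t(\gamma)=\prod_i\exp\big(N(\gamma^iS^i_t-(\gamma^i)^2t/2)\big).
\]
This gives~\eqref{eq:bayes}, whatever $\alpha$ is. Let $\PP=\int\PP^{\alpha,\gamma}\pi(d\gamma)$. For every $\gamma\in\Gamma$, the density of $\PP^{\alpha,\gamma}$ with respect to $\PP$ on $\mathcal F_t$ is $\ell_t(\gamma)=\Lambda_t(\gamma)/\langle\pi,\Lambda_t\rangle$, and $\pi_t=\ell_t\pi$. By the formulas of It\^o and Girsanov,
\[
d\bar W^k_t=dX^k_t-(\alpha^k_t+\hat\gamma^{i(k)}_te)\,dt
\]
defines a $\PP$-Brownian motion, and
\begin{equation}\label{eq:ell}
d\ell_t(\gamma)=\ell_t(\gamma)\sum_l(\gamma^{i(l)}-\hat\gamma^{i(l)}_t)\,e\cdot d\bar W^l_t .
\end{equation}
The minor players therefore face a fully observed game, with running costs $\bar f^k_t(a)=\langle\pi_t,f^{i(k)}(X^k_t,a,m^N_t,\theta)\rangle$ and terminal costs $\bar g^k=\langle\pi_T,g^{i(k)}(X^k_T,m^N_T,\theta)\rangle$.

Let $\mathsf a^k_t(z)$ minimize $\bar f^k_t(a)+a\cdot z$ over $A$. This map is Lipschitz in $z$. For $z=(z^{kl})$, put
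\[
H^k_t(z)=\bar f^k_t\big(\mathsf a^k_t(z^{kk})\big)+\sum_lz^{kl}\cdot\big(\mathsf a^l_t(z^{ll})+\hat\gamma^{i(l)}_te\big).
\]
As in~\cite{HLP}, $\alpha$ is a minor equilibrium if and only if $\alpha^k_t=\mathsf a^k_t(Z^{kk}_t)$ almost everywhere, for a square integrable solution under $\QQ$ of
\begin{equation}\label{eq:bsde}
dY^k_t=-H^k_t(Z_t)\,dt+\sum_lZ^{kl}_t\cdot dX^l_t,\qquad Y^k_T=\bar g^k .
\end{equation}
Indeed, when the other strategies are fixed, the cost-to-go of any $\alpha^k$ solves a linear backward equation. By the comparison theorem for Lipschitz backward equations and its strict form~\cite{EPQ}, $\alpha^k$ is optimal exactly when it minimizes the driver almost everywhere.

For fixed $N$, we have $|H_t(z)|\le C_N(1+|z|)$ and
\begin{equation}\label{eq:Hlip}
|H_t(z)-H_t(z')|\le C_N(1+|z|)\,|z-z'| .
\end{equation}
Given $X_0$, the driver is a function of $(t,X_t,z)$, and $\bar g$ is a bounded Lipschitz function of $X_T$, with constants independent of $X_0$. Let $P_t$ be the heat semigroup, and consider
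\[
w_t=P_{T-t}\bar g+\int_t^TP_{s-t}H_s(\cdot,\nabla w_s)\,ds .
\]
Since $\|\nabla P_t\phi\|_\infty\le C_Nt^{-1/2}\|\phi\|_\infty$, a contraction argument gives a local solution with bounded gradient. The linear growth of $H$ and the singular Gr\"onwall inequality extend it to $[0,T]$. Then $(w_t,\nabla w_t)(X_t)$ solves~\eqref{eq:bsde} with $Z$ bounded.

By~\eqref{eq:Hlip}, the usual $L^2$ stability estimate applies between this solution and any other one, which gives uniqueness. If $\pi^n\to\pi$ weakly, then $\pi^n_t\to\pi_t$ along every path, so $H^n_t(Z_t)\to H_t(Z_t)$ and $\bar g^n\to\bar g$ boundedly. The same estimate gives $Z^n\to Z$, hence $\alpha^n\to\alpha$, in $L^2(dt\otimes\QQ)$. If also $\gamma^n\to\gamma$, the Girsanov densities converge in $L^1$. So $J^i_N$ is continuous.

Finally, associate with $q$ the set of profiles whose $i$th component is supported by the minimizers of~\eqref{eq:devcost}. This correspondence has a closed graph and nonempty convex values. It has a fixed point by the Kakutani--Fan--Glicksberg theorem. \hfill$\square$

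\subsection{Concentration of the Posterior}

When the true profile is $\gamma$, we have $S^i_t=\gamma^it+B^i_t/\sqrt N$ for a Brownian motion $B^i$. Hence
\begin{equation}\label{eq:post}
\pi^i_t(dv)\propto e^{\sqrt NB^i_t(v-\gamma^i)-Nt(v-\gamma^i)^2/2}\,\pi^i(dv).
\end{equation}

\begin{lemma}\label{lem:post}
Uniformly in $\pi$ and $\gamma$,
\[
\EE^{\pi,\gamma}\int_0^T\min(1,N\chi_t)\,dt\to0 .
\]
\end{lemma}

\emph{Proof.} We use two elementary facts. First, let $\nu$ have compact support in $\RR$, let $\nu_s(dy)\propto e^{sy}\nu(dy)$, and let $\mathfrak m(s)$ be the smallest median of $\nu_s$. Then $\mathfrak m$ is nondecreasing, and for $w,x>0$,
\begin{equation}\label{eq:tilt}
\nu_s\big(y\notin[\mathfrak m(s-w)-x,\ \mathfrak m(s+w)+x]\big)\le2e^{-wx}.
\end{equation}
Indeed, with $\mathfrak m=\mathfrak m(s+w)$,
\[
\frac{\nu_s(y>\mathfrak m+x)}{\nu_s(y\le\mathfrak m)}\le e^{-wx}\,\frac{\nu_{s+w}(y>\mathfrak m+x)}{\nu_{s+w}(y\le\mathfrak m)}\le e^{-wx},
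\]
and the lower tail is handled symmetrically. Second, if $\phi$ is monotone with total variation at most $V$, then
\begin{equation}\label{eq:mono}
\mathrm{Leb}\{s:|\phi(s+w)-\phi(s-w)|>x\}\le2wV/x .
\end{equation}

It suffices to treat one population. After a translation, the posterior is $\rho_{t,B_t}$, where $\rho$ is a probability measure on $[-D,D]$ and
\[
\rho_{t,b}(du)\propto e^{\sqrt Nbu-Ntu^2/2}\rho(du).
\]

\textbf{Step 1: localization of $u^2$.} For $t\in\RR$, let $n(t)\in[0,D^2]$ be the smallest median of $u^2$ under $\rho_{t,0}$. It is nonincreasing in $t$. Call $t$ good if
\[
n(t-N^{-1/4})-n(t+N^{-1/4})\le N^{-1/6}.
\]
By~\eqref{eq:mono}, the other times have measure $O(N^{-1/12})$. Fix a good $t$, and let
\[
O_t=\{u:|u^2-n(t)|\le2N^{-1/6}\}.
\]
Apply~\eqref{eq:tilt} to $y=u^2$, with $s=-Nt/2$, $w=N^{3/4}/2$ and $x=N^{-1/6}$. This gives $\rho_{t,0}(O_t^c)\le2\exp(-N^{7/12}/2)$. For $|b|\le\log N$, we have $d\rho_{t,b}/d\rho_{t,0}\le\exp(2D\sqrt N\log N)$. So for large $N$ and all such $b$,
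\[
\rho_{t,b}(O_t^c)\le\exp(-N^{7/12}/4).
\]

\textbf{Step 2: localization of $u$.} The set $O_t$ is a union of two closed intervals of length at most $2N^{-1/12}$. Let $\mathfrak m(b)\in O_t$ be the smallest median of $\rho_{t,b}(\cdot\,|\,O_t)$. This function is nondecreasing. Apart from at most one jump between the intervals, its variation is at most $4N^{-1/12}$. Take $w=N^{-10/48}$ and $x=N^{-13/48}$. By~\eqref{eq:mono},
\[
\mathfrak m(b+w)-\mathfrak m(b-w)\le x
\]
outside a set of $b$ of measure at most $2w+8wN^{-1/12}/x=O(N^{-1/48})$. For $b$ outside this set, apply~\eqref{eq:tilt} with $s=\sqrt Nb$ and window $\sqrt Nw$. It shows that $\rho_{t,b}(\cdot\,|\,O_t)$ has mass at most $2\exp(-N^{1/48})$ outside an interval of length $3x$. If also $|b|\le\log N$, the fourth central moment of $\rho_{t,b}$ is therefore $O(x^4)=O(N^{-13/12})$.

The density of $B_t$ is at most $t^{-1/2}$. So $B_t$ is one of the excluded values with probability at most $Ct^{-1/2}N^{-1/48}+\PP(|B_t|>\log N)$. Integrating in $t$ finishes the proof. \hfill$\square$

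\subsection{Proof of Theorem~\ref{thm:ce}}

Let $\alpha$ be the minor equilibrium for $\pi$, let $(Y,Z)$ solve~\eqref{eq:bsde}, and let $\EE_t$ denote conditional expectation under $\PP$. For a player $k$ in population $i$, let $u^k_t(\theta)$, $a^k_t(\theta)$ and $z^k_t(\theta)$ be the values of $U^i$, $a^i$ and $\partial_xU^i$ at $(t,X^k_t,m^N_t;\theta)$. Let $n^{kl}_t(\theta)$ be the value of $\partial_{m^{i(l)}}U^i$ at the same point and at $y=X^l_t$. Put
\begin{gather*}
z^{kl}=1_{\{k=l\}}z^k+n^{kl}/N,\qquad\tilde a^k_t=\langle\pi_t,a^k_t\rangle,\\
f^k(a,\theta)=f^i(X^k_t,a,m^N_t,\theta).
\end{gather*}

\textbf{Step 1: dynamics of the averaged master field.} The function $(x^l)_l\mapsto U^i(t,x^k,m^N;\theta)$ has gradients $z^{kl}$. Its Laplacian equals $\Delta_xU^i+N^{-1}\sum_l\mathrm{div}_y\partial_{m^{i(l)}}U^i(x^l)+O(1/N)$, the remainder coming from $\partial_x\partial_mU$ and $\partial_m^2U$. By It\^o's formula and~\eqref{eq:master},
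\begin{align*}
du^k(\theta)={}&-\Big[f^k(a^k,\theta)+\sum_lz^{kl}\cdot(a^l+\theta^{i(l)}e)\Big]dt\\
&+O(1/N)\,dt+\sum_lz^{kl}\cdot dX^l .
\end{align*}
Multiply by $\ell_t(\theta)$ and integrate against $\pi$. By~\eqref{eq:ell}, the cross variation cancels the drift terms in $(\hat\gamma-\theta)e$. On the other hand, $dY^k=-\bar f^k(\alpha^k)dt+\sum_lZ^{kl}\cdot d\bar W^l$. Therefore $\delta Y^k=\langle\pi_t,u^k\rangle-Y^k$ satisfies $\delta Y^k_T=0$ and
\[
d\,\delta Y^k=\mathcal D^kdt+\sum_l(\zeta^{kl}-Z^{kl})\cdot d\bar W^l,
\]
where $\zeta^{kl}=\langle\pi_t,z^{kl}+u^k(\theta^{i(l)}-\hat\gamma^{i(l)})e\rangle$ and
\begin{align}
\mathcal D^k={}&\big\langle\pi_t,f^k(\alpha^k,\theta)-f^k(a^k,\theta)+z^k\cdot(\alpha^k-a^k)\big\rangle\nonumber\\
&+\frac1N\sum_l\big\langle\pi_t,n^{kl}\cdot(\alpha^l-a^l)\big\rangle+O(1/N).\label{eq:drift}
\end{align}

\textbf{Step 2: estimate under $\PP$.} Let $\perp$ denote projection on $e^\perp$. Since the minimizer is interior,
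\begin{equation}\label{eq:foc}
\partial_af^k(a^k(\theta),\theta)+z^k(\theta)^\perp=0 .
\end{equation}
Average~\eqref{eq:foc} and expand around $\tilde a^k$. This gives
\begin{align*}
&\partial_a\bar f^k(\tilde a^k)+\langle\pi_t,z^k\rangle^\perp\\
&\quad=\big\langle\pi_t,\partial^2_af^k(\tilde a^k,\theta)(\tilde a^k-a^k)\big\rangle+O(v_t)=O(v_t),
\end{align*}
because the bracket on the right is a covariance. Moreover $(\zeta^{kk})^\perp=\langle\pi_t,z^k\rangle^\perp+O(1/N)$. Put $\xi^k=|Z^{kk}-\zeta^{kk}|$. The control $\alpha^k$ minimizes the strongly convex function $\bar f^k(a)+a\cdot Z^{kk}$ on $A$, and $\tilde a^k\in A$. So $|\alpha^k-\tilde a^k|$ is bounded by a multiple of the gradient of this function at $\tilde a^k$:
\begin{equation}\label{eq:ctrl}
|\alpha^k-\tilde a^k|\le C(\xi^k+v_t+1/N).
\end{equation}

By~\eqref{eq:foc}, the first line of~\eqref{eq:drift} lies between $0$ and $C\langle\pi_t,|\alpha^k-a^k|^2\rangle$. As $A$ is bounded, this is at most $C(|\alpha^k-\tilde a^k|+v_t)$. In the second line, $\langle\pi_t,n^{kl}\cdot(\tilde a^l-a^l)\rangle$ is a covariance. With~\eqref{eq:ctrl}, we obtain
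\[
|\mathcal D^k|\le C\Big(\xi^k+\frac1N\sum_l\xi^l+v_t+\frac1N\Big).
\]
For $t\le s\le T$, It\^o's formula gives
\[
\EE_t|\delta Y^k_s|^2+\EE_t\int_s^T|\xi^k|^2\le2\,\EE_t\int_s^T|\delta Y^k|\,|\mathcal D^k| .
\]
Average over $k$, and apply Young's and Gr\"onwall's inequalities. This bounds $\EE_t\int_t^TN^{-1}\sum_k|\xi^k|^2$ by $C\,\EE_t\int_t^T(v_s^2+N^{-2})ds$. By Jensen's inequality and the martingale property of the posterior,
\[
\EE_t[v_s^2]\le\EE_t\langle\pi_s,|\theta-\hat\gamma_t|^4\rangle=\chi_t .
\]
Let $\psi_s=(N^{-1}\sum_k|\alpha^k_s-\tilde a^k_s|^2)^{1/2}$. Using~\eqref{eq:ctrl} again, we conclude that for every $t$, almost surely,
\begin{equation}\label{eq:subj}
\EE_t\int_t^T\psi_s^2\,ds\le C(\chi_t+N^{-2}).
\end{equation}

\textbf{Step 3: passage to the true law.} Let $h=1/N$. By~\eqref{eq:ell}, $\ell(\gamma)$ is the exponential of a martingale whose quadratic variation grows at rate at most $MND^2$. Thus $\EE_t[(\ell_{t+h}(\gamma)/\ell_t(\gamma))^2]\le e^{MD^2}$. By the Cauchy--Schwarz inequality and~\eqref{eq:subj},
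\[
\EE^{\pi,\gamma}\Big[\frac1h\int_t^{t+h}\psi_s\,ds\,\Big|\,\mathcal F_t\Big]\le C\,(N\chi_t+1/N)^{1/2}.
\]
The left side is also bounded by $C$. Integrating over $t\in[0,T-h]$, we get
\[
\EE^{\pi,\gamma}\!\int_0^T\!\psi_s\,ds\le\frac C{\sqrt N}+C\,\EE^{\pi,\gamma}\!\int_0^T\!\min(1,N\chi_t)^{1/2}dt .
\]
This tends to $0$ uniformly by Lemma~\ref{lem:post}. Since $|\tilde a^k_t-a^k_t(\beta^N_t)|\le C\sqrt{v_t}\le C\chi_t^{1/4}$, the same lemma gives~\eqref{eq:ce1}.

\textbf{Step 4: costs.} The path $\beta^N$ depends on the noise, so we use Tanaka's pathwise argument (see~\cite{CDFM}). Fix an outcome, and let $(m_t,\nu_t)$ be the flow~\eqref{eq:flow} for the path $\beta=\beta^N$. For a continuous path $w$, let $x^i[w]$ solve
\[
x_t=w_t+\int_0^t\big(a^i(s,x_s,m_s;\beta_s)+\gamma^ie\big)ds .
\]
The map $w\mapsto x^i[w]$ is Lipschitz in the uniform norm, uniformly in $(\gamma,\beta)$. It sends the law of $X^i_0+W^i$ to the law of $X^i$.

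Let $\epsilon_N$ be the sum over populations of the $W_1$ distances, on path space, between the empirical law of the inputs $X^k_0+W^k$ and their common law. Its expectation tends to $0$ and does not depend on $(\pi,\gamma)$. The empirical state-control laws of the paths $x^{i(k)}[X^k_0+W^k]$ are within $C\epsilon_N$ of $\nu_t$ at all times. Comparing these paths with the $X^k$ by Gr\"onwall's inequality, we find
\[
W_1(m^N_T,m_T)+\int_0^TW_1(\nu^N_t,\nu_t)\,dt\le C(\epsilon_N+\epsilon_N'),
\]
where $\epsilon'_N$ is the time integral in~\eqref{eq:ce1}. The costs of the major players are Lipschitz, so~\eqref{eq:ce2} follows. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:select}}

This proof and the next two use only Proposition~\ref{prop:wp} and relations \eqref{eq:lip}, \eqref{eq:ce2} and~\eqref{eq:post}.

(i) For $x,\epsilon>0$, formula~\eqref{eq:post} gives
\begin{equation}\label{eq:tail}
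\pi^i_t(|v-\gamma^i|\ge x)\le\frac{e^{-Nt(x^2-\epsilon^2)/2+2D\sqrt N|B^i_t|}}{\pi^i(|v-\gamma^i|\le\epsilon)} .
\end{equation}
Since $\lambda^i$ has full support in a compact set, the denominator is at least $c_\epsilon p_N$, with $c_\epsilon>0$ independent of $q$ and $\gamma$. If $x^2>2r/t$, choose $\epsilon$ small. The right side of~\eqref{eq:tail} then tends to $0$ in probability. Therefore
\[
\limsup_N\ \sup_{q,\gamma}\ \EE^{\pi,\gamma}|\beta^{N,i}_t-\gamma^i|\le\sqrt{2r/t}.
\]
Integrate in $t$, and use~\eqref{eq:lip} and~\eqref{eq:ce2}. We obtain
\begin{equation}\label{eq:unif}
\limsup_N\ \sup_{q,\gamma}\ |J^i_N(\gamma;\pi)-\Phi^i(\gamma,\gamma)|\le C\sqrt r .
\end{equation}
Suppose that $\varepsilon_N$-equilibria $q_N$ converge to $q$ along a subsequence. The associated priors also converge to $q$, and every point of $\supp q^i$ is a limit of points of $\supp q^i_N$. By~\eqref{eq:unif} and the continuity of $\Phi^i$, $q$ is a $2C\sqrt r$-Stackelberg equilibrium. Conversely, if $r=0$, then \eqref{eq:unif} shows that any Stackelberg equilibrium is itself an $\varepsilon_N$-equilibrium with $\varepsilon_N\to0$.

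(ii) Take $q=\delta_{\gamma^*}$, and let the true action of major player $i$ be $u_N\to u$. In~\eqref{eq:post}, the intended action has weight $\exp(-Nt(u-\gamma^{*i})^2/2+o(N))$. If $r<\infty$, the trembles have total weight $\exp(-Nr+o(N))$, and by~\eqref{eq:tail} applied to $\lambda^i$ this weight concentrates at $u$. If $r=\infty$, they are negligible. Hence $\beta^{N,i}_t$ converges in probability to $\gamma^{*i}$ when $t(u-\gamma^{*i})^2<2r$, and to $u$ when the reverse strict inequality holds.

Each other major player $j$ plays $\gamma^{*j}$ with probability tending to one, and then $\beta^{N,j}_t\to\gamma^{*j}$. So~\eqref{eq:devcost} at $u_N$ converges to $\Phi^i((u,\gamma^{*-i}),\beta^{i,u})$. This limit is continuous in $u$, so the convergence is uniform, and the equivalence follows. If $r\ge\bar r$, no path $\beta^{i,u}$ switches before time $T$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:class}}

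\textbf{Step 1: limiting costs.} Let $q_N\to q$, with priors $\pi_N$, and suppose that
\[
-\frac1N\log\pi^i_N(v)\to I^i(v)\quad\text{for all } i \text{ and } v\in\Gamma^i .
\]
Then $0\le I^i\le r$, and $I^i=0$ on $\supp q^i$. If the true action is $u$, then by~\eqref{eq:post} the logarithm of the weight of $v$, divided by $N$, converges to $-I^i(v)-t(v-u)^2/2$. So $\beta^{N,i}_t\to b^{I^i,u}_t$ in probability for almost every $t$. When $u\in\supp q^i$, this path is constant and equal to $u$. The other major players act in the supports of their $q^j$ with probability tending to one. By~\eqref{eq:lip} and~\eqref{eq:ce2}, the function~\eqref{eq:devcost} converges to $\Psi^i(\cdot\,;I^i,q)$.

\textbf{Step 2: $\cL=\cE(r)$.} Let $q\in\cL$. After extracting a subsequence, we are in the situation of Step 1. If $v\in\supp q^i$ or $I^i(v)<r$, then $q^i_N(v)>0$ for large $N$. So $v$ minimizes~\eqref{eq:devcost} within $\varepsilon_N$, and it minimizes $\Psi^i$ in the limit. Hence $q\in\cE(r)$.

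Conversely, given $q\in\cE(r)$ with functions $I^i$, let
\[
q^i_N(v)\propto q^i(v)+N^{-1}e^{-NI^i(v)}1_{\{I^i(v)<r\}} .
\]
Then $q_N\to q$, and Step 1 applies with the same $I^i$. The support of $q_N^i$ consists of minimizers of $\Psi^i$. So $q_N$ is an $\varepsilon_N$-equilibrium with $\varepsilon_N\to0$.

\textbf{Step 3: $\cE(s)\subset\cE(s')$ for $s<s'<\infty$.} First, $\Psi^i$ is continuous in $(I,q)$ for finite $I$. Indeed, the minimizer in~\eqref{eq:hopf} is locally constant in $I$ at each time where it is unique, and we can use~\eqref{eq:lip} and dominated convergence.

Let $q\in\cE(s)$. Fix $i$ and the corresponding function $I$, and let $c^*$ be the minimum of $\Psi^i(\cdot\,;I,q)$. Put
\[
V=\{v\notin\supp q^i:I(v)=s\}.
\]
Consider the functions $I'$ which equal $I$ outside $V$ and take values in $[s,s']$ on $V$. We claim that
\begin{equation}\label{eq:same}
I'(u)=I(u)\ \Longrightarrow\ b^{I',u}=b^{I,u}.
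\end{equation}
Indeed, any $v\in V\setminus\{u\}$ has $I'(v)\ge I(v)=s\ge I(u)$. For $t>0$ it is strictly worse than $u$ in both problems~\eqref{eq:hopf}, and the two problems agree at all other points.

By Brouwer's theorem there is such an $I'$ for which, at every $v\in V$, $I'(v)$ equals the projection on $[s,s']$ of
\[
I'(v)+\Psi^i(v;I',q)-c^* .
\]
There are three cases for $v\in V$.
\begin{itemize}
\item If $I'(v)=s'$, then $\Psi^i(v;I',q)\ge c^*$.
\item If $s<I'(v)<s'$, then $\Psi^i(v;I',q)=c^*$.
\item If $I'(v)=s$, the fixed point property gives $\Psi^i(v;I',q)\le c^*$, and~\eqref{eq:same} gives the reverse inequality.
\end{itemize}
Points outside $V$ had cost $c^*$, and they keep it by~\eqref{eq:same}. Doing this for each $i$ shows that $q\in\cE(s')$.

\textbf{Step 4: closedness and saturation.} Suppose that $q_n\in\cE(s_n)$, $q_n\to q$ and $s_n\to s<\infty$. Extract limits $I^i$ of the functions $I^i_n$. For large $n$, we have $\supp q^i\subset\supp q^i_n$ and $\{I^i<s\}\subset\{I^i_n<s_n\}$. By continuity, $q\in\cE(s)$. With Step 3, this shows that $\cE(s)=\{R\le s\}$ for $s<\infty$, and that $R$ is lower semicontinuous.

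For $t<T$, a point with $I(v)\ge\bar r$ never minimizes~\eqref{eq:hopf}, since any zero of $I$ does strictly better. For $s\in[\bar r,\infty]$, we can therefore replace $I$ by $\min(I,\bar r)$, or replace the value $\bar r$ by $s$, without changing any belief path. Hence $\cE(s)=\cE(\bar r)$ for all such $s$.

Finally, $I=0$ gives $b^{I,u}=u$, so $\cE(0)$ is the set of Stackelberg equilibria. If $\gamma^*$ is a mean field Nash equilibrium, take $I^i=0$ at $\gamma^{*i}$ and $I^i=\bar r$ elsewhere. All belief paths then equal $\gamma^{*i}$, so $\delta_{\gamma^*}\in\cE(\bar r)$. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:exact}}

Let $\gamma^*$ be a strict pure Stackelberg equilibrium, and fix a small $\varsigma>0$. Restrict major player $i$ to mixed actions with $q^i(v)\le\varsigma$ for all $v\ne\gamma^{*i}$. By Kakutani's theorem, there is a profile $q$ in which each $q^i$ minimizes the average of~\eqref{eq:devcost} over this restricted set.

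Suppose that $q^i(v)=\varsigma$ for some $v\ne\gamma^{*i}$. For large $N$, the action $v$ and all the actions $\gamma^{*j}$ have prior weight at least $\varsigma/2$. By~\eqref{eq:tail}, each of them is identified asymptotically when it is played. The other major players play $\gamma^{*-i}$ with probability $1-O(\varsigma)-o(1)$. So the values of~\eqref{eq:devcost} at $v$ and at $\gamma^{*i}$ differ by $O(\varsigma)+o(1)$ from the corresponding Stackelberg costs against $\gamma^{*-i}$. For small $\varsigma$ and large $N$, strictness implies that moving mass from $v$ to $\gamma^{*i}$ lowers the cost, a contradiction.

Thus none of the added constraints is active. A local minimum of a linear function on a simplex is global, so $q$ is a $0$-equilibrium. Letting $\varsigma\to0$ slowly with $N$ finishes the proof. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:carbon}}

\textbf{Step 1: a coercive norm.} Let $c>0$ be a lower bound for the diagonal entries of $\sT(\theta)$ on $\Gamma$, and let $\epsilon=c/(2T)$. The matrix $KL+\epsilon\,\mathrm{Id}$ has nonpositive off-diagonal entries and positive row sums, so it has a nonnegative inverse. Hence there is a positive vector $w$ with $w^\top(KL+\epsilon\,\mathrm{Id})=(1,\dots,1)$. The matrix $\diag(w)(KL+\epsilon\,\mathrm{Id})$ has positive row and column sums. Its symmetric part is therefore diagonally dominant, hence positive semidefinite.

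On $\RR^{MN}$, use the inner product $(x,x')=N^{-1}\sum_kw_{i(k)}x^kx'^k$ and its norm $\|\cdot\|$. Let
\[
(\cA x)^k=\kappa^{i}\sum_j\bsG_{ij}(x^k-\bar x^j),\qquad i=i(k).
\]
This operator acts on the population means as $KL$, and on deviations from the means by multiplication by $\kappa^id^i$. The two subspaces are orthogonal, so
\begin{equation}\label{eq:acc}
(x,\cA x)\ge-\epsilon\|x\|^2 .
\end{equation}
We extend $\sT$ and $\delta$ to $\RR^{MN}$ population by population. Then $\sT(\theta)+(T-t)\cA$ has a uniformly bounded inverse. In terms of the production rates $y^k=\eta^{i(k)}\alpha^k$, the feedback~\eqref{eq:fb} reads
\[
\phi(t,x;\theta)=\big(\sT(\theta)+(T-t)\cA\big)^{-1}\big(\tfrac\delta2-\cA x\big).
\]
For constant $\theta$, It\^o's formula shows that $y_t=\phi(t,X_t;\theta)$ is a martingale, so that $\sT(\theta)y_t+\cA\,\EE_tX_T=\delta/2$. The same computation applies with expectations in place of averages. It gives the optimality condition of~\cite[Theorem III.1]{DL}, which justifies~\eqref{eq:fb}. This feedback is affine with coefficients that are Lipschitz in $\theta$, so~\eqref{eq:lip} follows from Gr\"onwall's inequality.

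\textbf{Step 2: the minor equilibrium.} Let $\PP$ be the law of $(X_0,W,\Theta)$ under the prior $\pi$. Each producer's cost is convex in her own control. Differentiating it, we find that $y$ is an equilibrium if and only if
\begin{equation}\label{eq:lq}
\sT^N_ty_t+\cA^N\EE_tX_T=\delta/2 .
\end{equation}
Here $\sT^N_t-\sT(\hat\gamma_t)$ and $\cA^N-\cA$ are constant operators of norm $O(1/N)$, which account for a producer's effect on her own population's averages. By~\eqref{eq:acc}, for large $N$ and every adapted square integrable $y$,
\begin{align}
&\EE_t\int_t^T\Big(y_s,\ \sT^N_sy_s+\cA^N\EE_s\int_t^Ty_\tau\,d\tau\Big)ds\nonumber\\
&\hspace{3cm}\ge\frac c4\,\EE_t\int_t^T\|y_s\|^2ds .\label{eq:coer}
\end{align}
By the Lax--Milgram theorem, \eqref{eq:lq} has a unique solution.

Write $X_T=X_t+\int_t^Ty_sds+\sigma(W_T-W_t)$, and test~\eqref{eq:lq} against $y$ on $[t,T]$. By~\eqref{eq:coer},
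\[
\EE_t\int_t^T\|y_s\|^2ds\le C(1+\|X_t\|^2).
\]
Then~\eqref{eq:lq} gives $\|y_t\|\le C(1+\|X_t\|)$. By Gr\"onwall's inequality,
\begin{equation}\label{eq:Xi}
\|X_t\|+\|y_t\|\le C\,\Xi,\qquad\Xi=1+\|X_0\|+\sup_s\|W_s\| .
\end{equation}
The variable $\Xi$ is independent of the records. Its square is bounded by averages of independent copies of fixed integrable variables, so it is uniformly integrable in $N$.

\textbf{Step 3: proof of~\eqref{eq:ce2}.} By~\eqref{eq:lq}, $\sT^N_sy_s$ is a martingale. So for $s\ge t$,
\[
\sT^N_t(\EE_ty_s-y_t)=-\EE_t\big[(\sT(\hat\gamma_s)-\sT(\hat\gamma_t))y_s\big].
\]
Since $\EE_t|\hat\gamma_s-\hat\gamma_t|^2\le v_t$, integration in $s$ gives
\[
\|\EE_tX_T-X_t-(T-t)y_t\|\le C\sqrt{v_t}\,(1+\|X_t\|).
\]
Substitute this in~\eqref{eq:lq}, and use $|\hat\gamma_t-\beta^N_t|\le C\sqrt{v_t}$. We get
\[
\|y_t-\phi(t,X_t;\beta^N_t)\|\le C\,\Xi\,(\sqrt{v_t}+1/N).
\]
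This bound and~\eqref{eq:Xi} hold almost surely under $\PP$. They therefore hold under the law of any true profile $\gamma$, which is equivalent to $\PP$. By Lemma~\ref{lem:post} and uniform integrability,
\[
\EE^{\pi,\gamma}\int_0^T\|y_t-\phi(t,X_t;\beta^N_t)\|^2dt\to0
\]
uniformly in $(\pi,\gamma)$. Step 4 of the proof of Theorem~\ref{thm:ce} now applies with $W_2$ in place of $W_1$ and inputs $X_0^k+\sigma^{i(k)}W^k$. The costs are quadratic, so their error is at most $C\,\Xi$ times a quantity that tends to $0$ in $L^2$ uniformly. This proves~\eqref{eq:ce2}.

\textbf{Step 4: continuity.} Fix a large $N$, and let $\pi^n\to\pi$, with equilibria $y^n$ and states $X^n$. Put $\rho^n_t=\langle\pi^n,\Lambda_t\rangle/\langle\pi,\Lambda_t\rangle$. This variable tends to $1$, depends only on the records, and has bounded positive and negative moments of all orders. The conditional expectations of $X^n_T$ under the two priors differ by $\EE_t[(\rho^n_T/\rho^n_t-1)X^n_T]$. Also $\hat\gamma^n_t\to\hat\gamma_t$ boundedly.

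By~\eqref{eq:Xi}, $y^n$ therefore satisfies~\eqref{eq:lq} for $\pi$ up to an error that vanishes in $L^2(dt\otimes\PP)$. By~\eqref{eq:coer}, $y^n\to y$ in this space. The realized costs are bounded by $C\,\Xi^2$, and $\sup_\gamma\ell_T(\gamma)$ is integrable and independent of $\Xi$. Dominated convergence gives the joint continuity of $J^i_N$. The existence of a $0$-equilibrium follows as in Proposition~\ref{prop:wp}. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor:em}}

For known taxes $\gamma$, the mean production rates $\bar y^i=\eta^i\bar\alpha^i$ are constant and solve
\begin{equation}\label{eq:mean}
(\sT(\gamma)+TKL)\,\bar y=\delta/2-KL\bar x_0 ,
\end{equation}
where $\bar x_0$ is the vector of initial means.

(i) When the producers' controls are frozen, the cost of regulator $i$ is convex in her tax, with derivative
\[
(\kappa_c-1)\,\EE\!\int_0^T\!|\alpha^i_t|^2dt+2\sum_j\bsG_{ij}(\gamma^i-\gamma^j)+2\kappa_g\gamma^i .
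\]
This is positive for any regulator whose tax is the highest. So the highest tax in an M4FNE must be $\underline\gamma$, and $\gamma^*$ is indeed an M4FNE. It belongs to $\cL$ for $r\ge\bar r$ by Theorem~\ref{thm:select}(ii).

Strong connectivity gives a positive vector $\varpi$ with $\varpi^\top KL=0$. Multiplying~\eqref{eq:mean} by $\varpi^\top$, we get
\[
\underline\gamma\sum_i\varpi_i\bar\alpha^i/\eta^i=\varpi^\top\delta/2>0 .
\]
This gives the lower bound on $\mathrm{Em}(\gamma^*)$.

(ii) Suppose that $\gamma^i=\overline\gamma$ and that the other taxes lie in $[0,\overline\gamma]$. The matrix in~\eqref{eq:mean} is then irreducibly diagonally dominant, hence invertible. By compactness, $\bar y$ is bounded independently of the other taxes. By~\eqref{eq:fb}, the fluctuations of population $i$ around its mean depend on the taxes only through $\gamma^i$. So regulator $i$ can guarantee a cost of at most $C$, independently of $\underline\gamma$.

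If $r=0$, every $q\in\cL$ is a Stackelberg equilibrium, and therefore $\int\Phi^i(\gamma,\gamma)\,q(d\gamma)\le C$ for each $i$. On the other hand, since $\kappa_c\ge1$,
\[
\Phi^i(\gamma,\gamma)\ge\kappa_c\Big(T\sum_j\bsG_{ij}|\bar\alpha^j|^2-\delta^i(\bar x^i_0+T\eta^i\bar\alpha^i)\Big).
\]
Every column of $\bsG$ has a positive entry. Summing over $i$ and applying Young's inequality gives $\sum_i\Phi^i(\gamma,\gamma)\ge c\,\mathrm{Em}(\gamma)-C$. Integrating against $q$ finishes the proof. \hfill$\square$

\end{document}
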